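\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dv}{div}

\title{Lagrangian Equilibrium Propagation without the echo:\\ unbiased online gradients in nonlinear dissipative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian Equilibrium Propagation (LEP) trains a physical system on time-varying data by contrasting a free and a nudged trajectory. When both start from the same state, the contrast misses the gradient by a boundary residual. The known remedy is an echo, which requires reversing the velocities, replaying the data backwards and turning any damping into gain. Pourcel, Basu, Ernoult and Gilra asked for an online rule with no echo, and for a treatment of irreversible systems.

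We give one rule that does both. We show that the forward contrast is a derivative taken at fixed final state and fixed outgoing radiation. A fluctuation identity then turns the residual into a covariance between the cost and a second local contrast, measured on a copy whose input is slightly delayed. Four copies running forward in time give an unbiased gradient for nonlinear Lagrangians, arbitrary data streams and any constant damping matrix, with no reversibility assumption.

We then remove the variance of this correction in two regimes. For reversible nonlinear systems driven by white noise, a forward contrast has exactly the same distribution as the gradient from backpropagation through time. For linear networks with a nonlinear readout, a universal model class, a deterministic rule is exact on every bounded stream up to an end effect that does not grow with the horizon. With scalar input and output, the optimal number of copies in such a cascade is proportional to the rank of the damping.
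\end{abstract}

\section{Introduction}

\paragraph{Equilibrium Propagation and the arrow of time.}
Equilibrium Propagation (EP, \cite{SB17}) lets a physical system measure its own gradient by comparing two of its steady states. LEP carries this idea over to trajectories by putting the action in place of the energy \cite{Sce21,Ken21,Mas25,PBEG25}. Causality gets in the way. A nudge affects only later states, whereas a parameter must be credited for the errors that follow its action. The contrast between two runs with a common initial state is therefore not the gradient \cite{Mas25}.

Pourcel et al.\ \cite{PBEG25} call this setting the Constant Initial Value Problem (CIVP). They compute the missing \emph{boundary residual} and judge it intractable, because it contains the Jacobian of the final state with respect to the parameters.

\paragraph{Echo-based approaches and their limitations.}
They remove the residual by matching the two runs at the final time. This recovers Hamiltonian echo learning \cite{LM23,PE25}, and it extends to damping proportional to mass if the sign of the damping can be flipped. Two problems close their paper: to find an online rule without an echo, and to go beyond time-reversible systems.

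Other work has sharpened the difficulty. Dauphin and Pourcel \cite{DP26} prove that their echo estimator is exact only under reversibility and self-adjointness. Linear reciprocal systems tolerate damping, provided the error is recorded and replayed backwards \cite{Her15,BH25}. For nonlinear damped systems, B\"osch et al.\ \cite{BGWT26} find the on-device adjoint obstructed, unless a compensating drive is computed from the recorded trajectory. Contrastive rules that run only forward have been proposed as approximations \cite{Ste26}.

Outside EP, Real-Time Recurrent Learning \cite{WZ89} and its unbiased compressions \cite{TO18} are online but need a differentiable model. Weight and node perturbation \cite{Spa92,FS06} estimate the whole gradient by random search, over all parameters or over all units at all times. We therefore ask:
\begin{center}
\textit{Can a damped nonlinear system obtain its gradient from a few local contrasts,\\ while it and its data only ever run forward?}
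\end{center}

We show that it can. Our contributions are as follows, and Table~\ref{tab:summary} compares the resulting rules.
\begin{itemize}
\item We identify what the CIVP contrast computes: the derivative of the cost with the final state and the outgoing waves held fixed (Section~\ref{sec:duality}).
\item Our main result, Theorem~\ref{thm:main}, is an \emph{unbiased online LEP rule for nonlinear, damped, possibly irreversible systems and arbitrary data}. It uses four copies and two accumulators per parameter. Its noise can be arbitrarily weak without the variance diverging (Section~\ref{sec:online}).
\item For reversible systems with white-noise inputs, we give a two-copy rule whose output has \emph{the same law} as backpropagation through time (BPTT). A second rule needs no reversibility, and we show that its long-run exactness characterizes Gaussian white noise (Section~\ref{sec:equilibrium}).
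\item For linear networks we give a \emph{deterministic} online rule for arbitrary bounded streams, together with a lower bound on the number of copies that matches up to a constant factor (Section~\ref{sec:linear}).
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Rule} & \textbf{System} & \textbf{Data} & \textbf{Copies} & \textbf{Guarantee}\\
\midrule
Echo \cite{PBEG25} & reversible, damping sign flipped & stored and reversed & 1, run twice & exact, offline\\
Delay (Theorem~\ref{thm:main}) & nonlinear, any damping & arbitrary stream & 4 & unbiased, online\\
Mirror (Theorem~\ref{thm:eq}) & nonlinear reversible, any damping & white noise, teacher queries & 2 & same law as BPTT\\
Twin (Theorem~\ref{thm:twin}) & linear, one damper & arbitrary stream & 4 & error $O(1/T)$ per unit time\\
\bottomrule
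\end{tabular}}
\caption{The last three rules need no velocity flip, no gain and no stored state trajectory.}
\label{tab:summary}
\end{table}

\section{Preliminaries and problem formulation}

\subsection{A primer on damped Lagrangian models}

We consider a state $z_t\in\R^n$, parameters $\theta$ and a smooth input stream $x_t$, with dynamics
\begin{equation}\label{eq:model}
A\dot z_t+\nabla H(z_t,\theta,x_t)=\sqrt2\,Bu_t,\qquad A:=J+\Gamma,\quad \Gamma:=BB^\top .
\end{equation}
Here $\nabla=\partial_z$, $J$ is antisymmetric, $B\in\R^{n\times m}$, and $A$ is invertible. The matrices $J$ and $B$ are fixed. We call the columns of $B$ \emph{ports} and the signal $u_t\in\R^m$ the \emph{incoming wave}. The conservative case $m=0$ is allowed.

\paragraph{Examples.}
Let $z=(s,p)$, $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}B_0\\0\end{smallmatrix}\right)$, and let $H$ be the Legendre transform of a Lagrangian $L$. Then \eqref{eq:model} reads
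\[
d_t\partial_{\dot s}L-\partial_sL+B_0B_0^\top\dot s=\sqrt2\,B_0u .
\]
The damping is an arbitrary positive semidefinite matrix, and $L$ may contain magnetic terms. With $J=0$ and $B=I$ we obtain the relaxation dynamics of the original EP, now with a moving input.

\paragraph{Regularity.}
We assume that $H$ is smooth, that $\nabla^2H$ is bounded, and that all partial derivatives of $H$ grow at most polynomially in $z$. These bounds are locally uniform in $(\theta,x)$. They hold for the three models in Table~1 of \cite{PBEG25}, with $\tanh$ activations. We abbreviate $H_t=H(\cdot,\theta,x_t)$.

\paragraph{Entry and exit data.}
Define the \emph{outgoing wave} $v_t:=u_t-\sqrt2B^\top\dot z_t$. Direct substitution gives
\begin{align}
-A^\top\dot z_t+\nabla H_t(z_t)&=\sqrt2\,Bv_t,\label{eq:back}\\
d_t\big[H_t(z_t)\big]&=(\partial_tH_t)(z_t)+\tfrac12|u_t|^2-\tfrac12|v_t|^2 .\label{eq:energy}
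\end{align}
Thus $v$ carries away the energy that the dampers absorb.

To allow white noise, we read \eqref{eq:model} and \eqref{eq:back} in integrated form. The incoming wave is then any continuous path $U$ with $U_0=0$, formally $\dot U=u$, and
\[
V_t=U_t-\sqrt2B^\top(z_t-z_0).
\]
A trajectory on $[0,T]$ is determined by its \emph{entry data} $(z_0,U)$ through \eqref{eq:model}. It is equally determined by its \emph{exit data} $(z_T,V)$ through \eqref{eq:back}. In either description it depends smoothly on $\theta$ and on the data. By Gr\"onwall's inequality, it and its derivatives are bounded by polynomials in the supremum norm of the data.

\subsection{The learning problem and the causal contrast}

Given a continuous target $y_t$, the cost is $C=\int_0^Tc(z_t,y_t)\,\dd t$. The function $c$ is smooth, and it and its derivatives have polynomial growth. We write formulas for one component of $\theta$. The same copies of the system serve all components at once.

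For a force $f_t\in\R^n$, let $z^\beta$ solve \eqref{eq:model} with $\beta f_t$ added to the right-hand side and with the same entry data as $z$. The \emph{causal contrast} is
\begin{equation}\label{eq:contrast}
\Delta(f):=-\lim_{\beta\to0}\frac1\beta\int_0^T\big[\partial_\theta H_t(z^\beta_t)-\partial_\theta H_t(z_t)\big]\dd t .
\end{equation}
It needs one accumulator per parameter, and it is local when $H$ is a sum of local terms. Since $\partial_\theta L=-\partial_\theta H$, the quantity $\Delta(\nabla c)$ is the integral term of the CIVP estimator in \cite[Corollary~2]{PBEG25}. As in that work, all statements concern the limit $\beta\to0$.

\section{What causal LEP computes}\label{sec:duality}

BPTT differentiates the trajectory at fixed entry data. Let $\eta_t$ denote instead the derivative of $z_t$ with respect to $\theta$ \emph{at fixed exit data}.

\begin{theorem}[Exit duality]\label{thm:duality}
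For all entry data and every bounded measurable force $f$,
\[
\Delta(f)=\int_0^Tf_t\cdot\eta_t\,\dd t .
\]
In particular, $\Delta(\nabla c)$ is the derivative of $C$ with respect to $\theta$ at fixed $(z_T,V)$.
\end{theorem}

\paragraph{Interpretation.}
The causal contrast is an exact derivative, but it holds the wrong variables fixed. Its error arises only because the exit data depend on $\theta$. Each of the next three sections deals with this dependence in a different way. Section~\ref{sec:online} measures how the law of the exit data changes with $\theta$. Section~\ref{sec:equilibrium} uses inputs for which this law barely changes. Section~\ref{sec:linear} cancels the change with a second network. All proofs are in the Appendix.

\section{From causal LEP to an unbiased online rule}\label{sec:online}

\subsection{The law of the exit data}

Fix $\sigma>0$. Let $\mathbb P_\sigma$ be the law of $\sigma$ times a standard Brownian motion in $\R^m$. Let $W:=\int_0^T(\partial_tH_t)(z_t)\,\dd t$ be the work done by the input.

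\begin{lemma}[Fluctuation identity]\label{lem:fluct}
The bijection $(z_0,U)\mapsto(z_T,V)$ carries the measure
\[
e^{-(H_0(z_0)+W)/\sigma^2}\dd z_0\,\mathbb P_\sigma(\dd U)
\qquad\text{to}\qquad
e^{-H_T(z_T)/\sigma^2}\dd z_T\,\mathbb P_\sigma(\dd V).
\]
\end{lemma}

This is the fluctuation theorem of Jarzynski and Crooks \cite{Jar97,Cro99}, written for the noise paths. When $W=0$ it is a Burke-type property of reversed diffusions \cite{And82,OY01}. We include a proof that covers damping of any rank. The lemma matters here because the density it gives involves only energies and work, and \emph{the derivative of the work is itself a causal contrast}.

\subsection{The delay rule}

Let $\alpha_0$ be any prescribed initial state. Draw $z_0\sim\mathcal N(\alpha_0,\sigma^2I)$ and, independently, $U\sim\mathbb P_\sigma$. Run four copies side by side.
\begin{enumerate}
\item \textbf{Free copy.} It has entry data $(z_0,U)$, trajectory $z$ and cost $C$.
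\item \textbf{Nudged copy.} It has the same entry data and the extra force $\beta\nabla c(z_t,y_t)$. It yields $\Delta(\nabla c)$.
\item \textbf{Delayed copy.} It has the same noise $U$, but its input is $x_{t-\beta}$. Its trajectory $\tilde z^\beta$ starts from
\[
\tilde z^\beta_0=z_0+\beta A^{-1}\big(\nabla H_0(z_0)-(z_0-\alpha_0)\big).
\]
\item \textbf{Quiet copy.} It has entry data $(\alpha_0,0)$ and cost $\bar C$.
\end{enumerate}
The offset in step 3 involves only the force at time $0$ and the initial jitter. The delayed copy yields the local eligibility
\begin{equation}\label{eq:R}
R:=-\lim_{\beta\to0}\frac1\beta\int_0^T\big[\partial_\theta H_{t-\beta}(\tilde z^\beta_t)-\partial_\theta H_t(z_t)\big]\dd t\;-\;\big[\partial_\theta H_t(z_t)\big]_0^T .
\end{equation}

\begin{theorem}[Online LEP]\label{thm:main}
For every system \eqref{eq:model}, every input and target stream, every $T>0$ and every $\sigma>0$, we have $\E[R]=0$ and
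\begin{equation}\label{eq:main}
d_\theta\,\E[C]=\E[\hat g],\qquad\text{where}\qquad
\hat g:=\Delta(\nabla c)+\frac{(C-\bar C)\,R}{\sigma^2}.
\end{equation}
\end{theorem}

\paragraph{Gradient formula interpretation.}
The first term is ordinary LEP. The second multiplies a local contrast by one broadcast scalar. Apart from two instantaneous readings, every ingredient is a running integral, and no copy needs to know $T$. An unbiased gradient of the cost incurred so far is therefore available at every instant. The proof uses no reversibility, stability or mixing. The quiet copy serves only to reduce variance.

\subsection{Recovering the deterministic gradient}

Despite the factor $\sigma^{-2}$, the rule has a good limit as the noise vanishes. Along the quiet trajectory, let $\eta$ be as in Section~\ref{sec:duality}, let $\bar\Delta$ be the value of $\Delta(\nabla c)$, and let $\lambda$ be the adjoint state:
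\[
-A^\top\dot\lambda+\nabla^2H_t\,\lambda=\nabla c,\qquad\lambda_T=0 .
\]

\begin{proposition}[Weak-noise limit]\label{prop:weak}
Write $z_0=\alpha_0+\sigma\zeta$ and $U=\sigma\bar U$. As $\sigma\to0$, the estimator $\hat g$ converges in every $L^q$, $q<\infty$, to $\bar\Delta+N_1N_2$. Here $N_1$ and $N_2$ are jointly Gaussian and centered, with variances
\[
\nu_1=|A^\top\lambda_0|^2+2\int_0^T\lambda^\top\Gamma\lambda\,\dd t,
\qquad
\nu_2=|\eta_0|^2+2\int_0^T\dot\eta^\top\Gamma\dot\eta\,\dd t .
\]
The limit has mean $d_\theta\bar C$ and variance at most $2\nu_1\nu_2$.
\end{proposition}

\paragraph{Computational consequences.}
For a conservative system, $\E[N_1N_2]$ is exactly the CIVP boundary residual of \cite{PBEG25}. The only randomness is then the $n$-dimensional initial jitter, whatever the horizon and the number of parameters.

For a damped system, suppose that the linearization along the quiet trajectory is uniformly exponentially stable, and that $\nabla c$, $\partial_\theta\nabla H$ and $\nabla^2H$ stay bounded along it. Then $\lambda$, $\eta$ and $\dot\eta$ are bounded, so $\nu_1$ and $\nu_2$ are $O(T)$. The limiting estimate for the time-averaged cost thus has bounded variance as $T\to\infty$.

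\paragraph{Comparison with previous work.}
Combining a pathwise derivative with a likelihood-ratio correction is a known device \cite{RTB16,Ni25}. Our contribution is the choice of the exit data as the variables to hold fixed, which makes both parts measurable as forward contrasts. The usual likelihood-ratio estimator needs noise on every coordinate on which a parameter acts. After time $0$, ours needs noise only at the dampers.

\section{Inputs at equilibrium: recovering the law of BPTT}\label{sec:equilibrium}

We now let the incoming wave itself be the signal to process. In this section $x$ is constant, and $H\ge a|z|^2-a'$ for some $a>0$, locally uniformly in $\theta$. The path $U$ is a standard Brownian motion, and $z_0$ is drawn independently from $\rho_\theta\propto e^{-H}$. The task is
\[
C=\int_\tau^Tc(z_t,\chi_t)\,\dd t,\qquad \chi_t:=\int k(t-r)\,\dd U_r ,
\]
where $k$ is a smooth matrix kernel with compact support in $(0,\tau)$. For instance, $c$ may compare an output with a nonlinear teacher $F(\chi_t)$. This describes system identification, and the distillation of a sequence model into hardware, under white-noise probing.

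We call the system \emph{reversible} if a fixed linear involution $\Sigma$ satisfies $H\circ\Sigma=H$, $\Sigma^\top J\Sigma=-J$ and $\Sigma^\top B=B$. This holds for every Lagrangian that is even in the velocity, with any damping. It also holds for relaxation dynamics, with $\Sigma=I$.

\begin{theorem}[Causal LEP at equilibrium]\label{thm:eq}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Mirror rule.} Suppose the system is reversible. Put $\hat\chi_t:=\int k(r-t)\,\dd V_r$ and
\[
f_t:=\mathbf 1_{t\le T-\tau}\,\Sigma^\top\nabla c(\Sigma z_t,\hat\chi_t).
\]
Then the vector $\Delta(f)$ has the same law as the BPTT gradient of $C$ at fixed entry data.
\item[(b)] \textbf{Port rule.} For any system, reversible or not, put
\[
f_t:=\mathbf 1_{t\ge\tau}\nabla c(z_t,\chi_t)+\sqrt2\,B\int_\tau^Tk'(r-t)^\top\partial_\chi c(z_r,\chi_r)\,\dd r .
\]
Then $d_\theta\E[C]=\E[\Delta(f)]-\Cov\big(C,\partial_\theta H(z_T)\big)$. If the stationary process $(z_t,\chi_t)$ is ergodic, then
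\[
\lim_{T\to\infty}\tfrac1T\,\E[\Delta(f)]=d_\theta\,\E\big[c(z_\tau,\chi_\tau)\big].
\]
\end{enumerate}
\end{theorem}

\paragraph{Implementation procedure.}
In both rules $f_t$ is known by time $t+\tau$. The nudged copy runs a lag $\tau$ behind the free copy, fed through a delay line. The lag is the window of the teacher, and depends neither on $T$ nor on the memory of the network.

The mirror rule queries the teacher on a mirrored window of the outgoing wave. The port rule uses the derivative of the teacher. With independent episodes, stochastic gradient descent under the mirror rule produces a sequence of parameters with the same law as under BPTT. Giving up the echo then has no statistical cost.

\paragraph{White noise is necessary.}
Call a scalar input \emph{regular} if $U$ is a continuous centered process with stationary increments and locally bounded moments of all orders, and if it has bounded continuous cumulant spectra $S_j$, $j\ge2$, with $S_2\not\equiv0$. The spectra are defined by
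\[
\operatorname{cum}\big((k_1*u)_0,\dots,(k_j*u)_0\big)=\int_{\omega_1+\dots+\omega_j=0}S_j(\omega)\prod_i\hat k_i(\omega_i)
\]
for Schwartz kernels $k_i$.

\begin{theorem}[Converse]\label{thm:converse}
Consider the oscillator $H=\frac12p^2+\frac12\theta_1s^2+\theta_2\sin s$ with unit damping, at $\theta=(1,0)$, in its stationary regime under a regular input. Suppose that the mean update of the port rule equals the gradient of the mean cost for every $c=\frac12(s-F(\chi))^2$, where $F$ is any polynomial and $k,\tau$ are arbitrary. Then $U$ is a multiple of a Brownian motion.
\end{theorem}

This parallels the characterization of thermal states by their stability under local perturbations \cite{HKT74,AGGL76}.

\section{Linear networks: exact gradients from a twin}\label{sec:linear}

Let $H=\frac12z^\top K(\theta)z$, and assume that all unforced solutions of \eqref{eq:model} decay. The network starts at rest. A bounded continuous input $u$ enters through $d_x$ of the $m$ ports, and the other ports are pure losses. The cost is any nonlinear function of the outputs $O^\top z\in\R^{d_y}$ and of a bounded target. Thus $\nabla c=Oe_t$ for a bounded error signal $e$. Nothing is random.

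For $m=1$, feed the outgoing wave of the network into the port of an identical network, its \emph{twin}. Nudge only the first network. Let $\Delta^{(1)}$ and $\Delta^{(2)}$ be the contrasts \eqref{eq:contrast} measured in the first network and in the twin. Free and nudged versions of this pair make four copies.

\begin{theorem}[Twin rule]\label{thm:twin}
If $m=1$, there is a constant $\kappa$, depending only on the network, such that for all streams and all $T$,
\begin{equation}\label{eq:twin}
\big|d_\theta C-(\Delta^{(1)}-\Delta^{(2)})\big|\le\kappa\,\|u\|_\infty\|e\|_\infty .
\end{equation}
For general $m$, a bound of the same form holds for a sum of local products measured in a feedforward cascade of $2+md_x+2m\min(m,d_y)$ copies. The wiring is causal and does not depend on $\theta$.
\end{theorem}

\paragraph{Interpretation.}
The update is Hebbian in the network and anti-Hebbian in its twin. Each network acts on the wave as a scalar all-pass filter $S_\theta$, and $S_{\theta-\delta}S_{\theta+\delta}=S_\theta^2+O(\delta^2)$. Opposite changes in the two networks therefore leave the final outgoing wave unchanged to first order, as Theorem~\ref{thm:duality} asks.

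The proof combines two classical tools: the resolvent identity behind Green's function retrieval \cite{Sni07}, and the commutation of scalar filters used to build sensitivity models \cite{WP69,JSS90}.

\paragraph{The rank of the damping sets the cost.}
Consider the networks $\ddot s+\Gamma_0\dot s+Ks=bu$ with scalar input $u$, error $e=o^\top s-y$ and cost $\frac12\int e^2$. The vectors $b,o$ are nonzero, and the whole symmetric matrix $K$ is trainable.

A \emph{cascade rule} drives copy $j$ by a stable linear time-invariant function of $u$, of $e$, and of the positions and velocities of earlier copies. Its update is a linear combination of the matrices $\int\sym(s^{(j)}s^{(l)\top})\,\dd t$, where $\sym$ takes the symmetric part. Neither the wiring nor the coefficients may depend on $K$. When $b$ is proportional to a port, Theorem~\ref{thm:twin} gives such a rule with $3m+2$ copies.

\begin{theorem}[Lower bound]\label{thm:lower}
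Let $\Gamma_0$ have rank $m$. Suppose a cascade rule has gradient error $o(T)$ on all bounded streams, for all $K$ in a nonempty open set of stable networks. Then it uses at least $(m+1)/2$ copies.
\end{theorem}

\paragraph{One damper is enough for universality.}
Let $\mathcal U$ be the set of signals on $\R$ with given bounds on their amplitude and Lipschitz constant. Boyd and Chua \cite{BC85} proved that every causal time-invariant operator with fading memory on $\mathcal U$ is a uniform limit of exponentially stable finite-dimensional linear systems followed by polynomials. Their result transfers to our class.

\begin{proposition}[Universality]\label{prop:universal}
Every such operator is a uniform limit on $\mathcal U$ of stable linear oscillator networks with one damper and a polynomial readout of positions and velocities.
\end{proposition}

The gradient for the readout is instantaneous. Hence the twin rule trains a universal class online with four copies, whatever the number of oscillators and outputs.

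\section{Discussions and Future Works}

\paragraph{Summary.}
The boundary residual of causal LEP records how the final state and the outgoing waves depend on the parameters. This dependence can be measured in real time by delaying the input of one copy. The result is an unbiased online rule for nonlinear, dissipative and irreversible systems, which answers the two theoretical questions of \cite{PBEG25} in the sense of stochastic gradients. It is consistent with the obstructions of \cite{DP26,BGWT26}, since it never reconstructs the adjoint of a given trajectory.

\paragraph{Limitations and future directions.}
For general nonlinear systems and general data, our estimator has a variance that the echo does not have. This variance can grow with the size of the network, and we do not claim that it is optimal. The mirror rule avoids it, but needs white inputs and query access to the teacher.

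The stochastic rules require copies that share their noise, so the noise must be an injected signal. The damping is not trained, and the parameters are held fixed while an estimate accumulates. Mismatch between copies, continual updates and experiments on hardware remain to be studied.

\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:duality}: exit duality}

Along the free trajectory, put $M_t=\nabla^2H_t(z_t)$ and $g_t=\partial_\theta\nabla H_t(z_t)$. Differentiating \eqref{eq:back} at fixed exit data gives
\[
-A^\top\dot\eta+M\eta=-g,\qquad\eta_T=0 .
\]
The waves enter additively, so this is an ordinary differential equation even when they are rough. Let $\xi$ solve $A\dot\xi+M\xi=f$ with any initial value. Since $M$ is symmetric,
\[
d_t(\eta^\top A\xi)=(M\eta+g)\cdot\xi+\eta\cdot(f-M\xi)=g\cdot\xi+f\cdot\eta .
\]
Integrating over $[0,T]$,
\begin{equation}\label{eq:green}
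-\int_0^Tg\cdot\xi\,\dd t=\int_0^Tf\cdot\eta\,\dd t+\eta_0^\top A\xi_0 .
\end{equation}
Take $\xi=\partial_\beta z^\beta|_{\beta=0}$. Then $\xi_0=0$ and the left-hand side is $\Delta(f)$. \qed

\section{Proof of Lemma~\ref{lem:fluct}: fluctuation identity}

\paragraph{Step 1: Reductions.}
Dividing $H$ and $J$ by $\sigma^2$, and $B$, $U$ and $V$ by $\sigma$, reduces to $\sigma=1$.

By monotone convergence it suffices to prove the identity on the trajectories that stay in a given open ball. That event, and the map and both measures restricted to it, depend only on $H$ inside the ball. This is true in entry and in exit coordinates. We may therefore assume that $H_t(z)=\frac12|z|^2$ outside a larger ball. Both measures are then finite, and $\partial_tH_t$ and all $z$-derivatives of $H_t$ of order at least two are bounded.

\paragraph{Step 2: Constant input.}
Let $H$ be independent of time and put $\mu=e^{-H}\dd z$. For $h\in\R^m$ define
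\[
P^h_t\phi(z):=\E_{z_0=z}\Big[\phi(z_t)\,e^{ih\cdot V_t+|h|^2t/2}\Big].
\]
We claim that $\mu P^h_t=\mu$.

By the Markov property, $P^h$ is a semigroup. It preserves the space $C^2_b$ of functions with bounded continuous derivatives up to order two, because $z_t$ and $V_t$ have bounded first and second derivatives in $z_0$.

Put $a=\sqrt2Bh$, so that $h\cdot V_t=h\cdot U_t-a\cdot(z_t-z_0)$. The dynamics are
\[
\dd z=-A^{-1}\nabla H\,\dd t+\sqrt2A^{-1}B\,\dd U,
\]
and $A^{-1}\Gamma A^{-\top}=\frac12(A^{-1}+A^{-\top})$. Let $\mathcal M_t=e^{ih\cdot U_t+|h|^2t/2}$. By It\^o's formula, the drift of $\varphi(z_t)\mathcal M_t$ is $\mathcal M_t$ times
\[
\dv(A^{-\top}\nabla\varphi)-\big(A^{-1}(\nabla H-ia)\big)\cdot\nabla\varphi
=e^{H-ia\cdot z}\dv\big(e^{-H+ia\cdot z}A^{-\top}\nabla\varphi\big).
\]
Apply this to $\varphi=e^{-ia\cdot z}\psi$ with $\psi\in C_b^2$. We obtain
\[
P^h_\epsilon\psi-\psi=\int_0^\epsilon P^h_r\mathcal G\psi\,\dd r,\qquad
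\mathcal G\psi:=e^{H}\dv\big(e^{-H+ia\cdot z}A^{-\top}\nabla(e^{-ia\cdot z}\psi)\big).
\]
The function $\mathcal G\psi$ is continuous with linear growth, and $\mu(\mathcal G\psi)=0$ by the divergence theorem. Dominated convergence gives $\mu(P^h_\epsilon\psi-\psi)=o(\epsilon)$.

Now take $\psi=P^h_t\phi$ with $\phi\in C^2_b$. The continuous function $t\mapsto\mu(P^h_t\phi)$ has zero right derivative everywhere, so it is constant. This proves the claim as an equality of finite complex measures.

\paragraph{Step 3: Moving input.}
Let $h_t$ be a step function, and let $0=t_0<\dots<t_N=T$ be a partition containing its jumps. Freeze the Hamiltonian at $H_{t_j}$ on $[t_j,t_{j+1})$. Denote the resulting paths by $z^N$ and $V^N$, and put
\[
W^N=\sum_j(H_{t_{j+1}}-H_{t_j})(z^N_{t_{j+1}}).
\]
On the $j$th interval, Step~2 preserves $e^{-H_{t_j}}\dd z$. The $j$th factor of $e^{-W^N}$ then converts this measure into $e^{-H_{t_{j+1}}}\dd z$. By induction, for bounded continuous $\phi$,
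\[
\int e^{-H_0(z_0)}\,\E_{z_0}\Big[e^{-W^N}\phi(z^N_T)\,e^{i\int h\cdot\dd V^N}\Big]\dd z_0
=e^{-\frac12\int|h|^2\dd t}\int\phi\,e^{-H_T}\dd z .
\]
As the mesh tends to zero, Gr\"onwall's inequality gives $z^N\to z$ and $V^N\to V$ uniformly for each choice of entry data. Also $W^N\to W$, with $|W^N|\le T\sup|\partial_tH_t|$. The identity passes to the limit by dominated convergence. These transforms determine a finite measure on exit data, which proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:weak}: online LEP}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The density of the exit data.}
By Lemma~\ref{lem:fluct}, the law of $(z_T,V)$ has density $r_\theta=(2\pi\sigma^2)^{-n/2}e^{-\Lambda/\sigma^2}$ with respect to $\dd z_T\,\mathbb P_\sigma(\dd V)$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\tfrac12|z_0-\alpha_0|^2+H_T(z_T)-H_0(z_0)-W .
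\end{equation}
Here $z_0$ and $W$ are regarded as functions of $(\theta,z_T,V)$. The reference measure does not depend on $\theta$.

\textbf{Step 2: The delayed copy measures the score.}
Write $D_\theta$ for the derivative at fixed exit data. From \eqref{eq:Lambda},
\[
D_\theta\Lambda=\big(z_0-\alpha_0-\nabla H_0(z_0)\big)\cdot\eta_0+\big[\partial_\theta H_t(z_t)\big]_0^T-\int_0^T\big(\nabla\partial_tH_t\cdot\eta+\partial_\theta\partial_tH_t\big)\dd t .
\]
The variation $\xi=\partial_\beta\tilde z^\beta|_{\beta=0}$ of the delayed copy satisfies
\[
A\dot\xi+M\xi=\nabla\partial_tH_t,\qquad A\xi_0=\nabla H_0(z_0)-(z_0-\alpha_0).
\]
By its definition \eqref{eq:R},
\[
R=-\int_0^Tg\cdot\xi\,\dd t+\int_0^T\partial_\theta\partial_tH_t\,\dd t-\big[\partial_\theta H_t(z_t)\big]_0^T .
\]
Substituting \eqref{eq:green} gives $R=-D_\theta\Lambda$. Together with Theorem~\ref{thm:duality}, this yields
\[
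D_\theta(C\,r_\theta)=\big(\Delta(\nabla c)+CR/\sigma^2\big)\,r_\theta .
\]

\textbf{Step 3: Differentiating the expectation.}
Let $Y_\theta=\Delta(\nabla c)+CR/\sigma^2$. In entry coordinates, $Y_\theta$ is continuous in $\theta$. It is also bounded by a polynomial in $|z_0|+\|U\|_\infty$, locally uniformly in $\theta$. Hence $\E|Y_\theta|$ is locally bounded and $\E[Y_\theta]$ is continuous.

Fubini's theorem in exit coordinates now gives
\[
\E_{\theta_2}[C]-\E_{\theta_1}[C]=\int_{\theta_1}^{\theta_2}\E[Y_\theta]\,\dd\theta,
\]
so $d_\theta\E[C]=\E[Y_\theta]$. The same argument with the constant $1$ in place of $C$ gives $\E[R]=0$. Since $\bar C$ is deterministic, \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The quantities $C$, $R$ and $\Delta(\nabla c)$ are smooth functions of the entry data, with polynomially bounded derivatives. We expand them at $(\alpha_0,0)$. It suffices to identify their differentials in smooth directions, since these are dense.

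A variation of the entry data gives $A\,\delta\dot z+M\,\delta z=\sqrt2B\,\delta u$. Pairing with $\lambda$ and integrating by parts gives
\[
\delta C=\lambda_0^\top A\,\delta z_0+\sqrt2\int_0^T\lambda^\top B\,\delta u\,\dd t .
\]
For smooth waves, \eqref{eq:energy} turns \eqref{eq:Lambda} into $\Lambda=\frac12|z_0-\alpha_0|^2+\frac12\int(|u|^2-|v|^2)\,\dd t$. Since $D_\theta u=\sqrt2B^\top\dot\eta$, we get
\[
R=-(z_0-\alpha_0)\cdot\eta_0-\sqrt2\int_0^T\dot\eta^\top Bu\,\dd t .
\]
In particular $R$ vanishes at $(\alpha_0,0)$. Its differential there is given by the same formula, with $\eta$ taken along the quiet trajectory.

Taylor's formula now gives $C-\bar C=\sigma N_1+O(\sigma^2)$ and $R=\sigma N_2+O(\sigma^2)$ in every $L^q$, where
\[
N_1=\lambda_0^\top A\zeta+\sqrt2\int_0^T\lambda^\top B\,\dd\bar U,\qquad
N_2=-\eta_0\cdot\zeta-\sqrt2\int_0^T\dot\eta^\top B\,\dd\bar U .
\]
Also $\Delta(\nabla c)=\bar\Delta+O(\sigma)$. This proves the convergence, and the It\^o isometry gives $\nu_1$ and $\nu_2$.

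Differentiating at fixed entry data shows that $d_\theta\E[C]\to d_\theta\bar C$. By Theorem~\ref{thm:main}, this is the mean of the limit. Finally,
\[
\operatorname{Var}(N_1N_2)=\nu_1\nu_2+\Cov(N_1,N_2)^2\le2\nu_1\nu_2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:eq}: causal LEP at equilibrium}

Here $W=0$. By Lemma~\ref{lem:fluct}, the exit data have law $\rho_\theta\otimes\mathbb P_1$, as do the entry data. In particular the process $(z_t,\chi_t)_{t\ge\tau}$ is stationary.

\paragraph{(a) Mirror rule.}
Put $\hat z_t=\Sigma z_{T-t}$ and $\hat U_t=V_T-V_{T-t}$. Integrate \eqref{eq:back} over $[T-t,T]$ and multiply by $\Sigma^\top$. Reversibility gives $\Sigma^\top A^\top\Sigma=A$ and $\Sigma^\top\nabla H(\Sigma z)=\nabla H(z)$. Hence
\[
A(\hat z_t-\hat z_0)+\int_0^t\nabla H(\hat z_r)\,\dd r=\sqrt2B\hat U_t .
\]
So $\hat z$ is the trajectory of the same damped system with entry data $(\Sigma z_T,\hat U)$. Its cost is
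\[
\int_0^{T-\tau}c(\Sigma z_t,\hat\chi_t)\,\dd t .
\]
Fixing the exit data of $z$ is the same as fixing the entry data of $\hat z$. By Theorem~\ref{thm:duality}, $\Delta(f)$ therefore equals the BPTT gradient evaluated at $(\Sigma z_T,\hat U)$, in all components at once.

The involution $\Sigma$ preserves $\rho_\theta$, and reversing increments preserves $\mathbb P_1$. Thus $(\Sigma z_T,\hat U)$ has the law of $(z_0,U)$, which proves (a).

\paragraph{(b) Port rule.}
We have $\chi_r=\int k'(r-t)U_t\,\dd t$ and $D_\theta U_t=\sqrt2B^\top(\eta_t-\eta_0)$. The term in $\eta_0$ drops out of $D_\theta\chi_r$, because $\int k'=0$. The chain rule and Theorem~\ref{thm:duality} give
\[
D_\theta C=\int_0^Tf\cdot\eta\,\dd t=\Delta(f).
\]
The exit density is $\rho_\theta(z_T)$, whose logarithmic derivative is $\E[\partial_\theta H]-\partial_\theta H(z_T)$. Gaussian tails and the polynomial bounds justify differentiating under the integral. This gives the first identity.

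By stationarity, $\E[C]=(T-\tau)\E[c(z_\tau,\chi_\tau)]$. Under ergodicity, the mean ergodic theorem gives $\operatorname{Var}(C)=o(T^2)$. The covariance is then $o(T)$ by the Cauchy--Schwarz inequality. \qed

\section{Proof of Theorem~\ref{thm:converse}: white noise is necessary}

Let $G$ be the filter with symbol $G(\omega)=(1-\omega^2+i\omega)^{-1}$, and let $G^\dagger$ be its adjoint. The stationary free trajectory is $s=\sqrt2Gu$.

\paragraph{Step 1: Costs that ignore the state.}
The update and the gradient are both linear in the cost. Combining the teachers $F$, $-F$ and $0$ shows that the rule is exact for the cost $F(\chi)^2$, whose gradient is zero. Taking $F=1\pm\chi_1\cdots\chi_j$ then shows that the mean update vanishes for the cost $\chi_1\cdots\chi_j$, where $\chi_i=k_i*u$.

The mean update is $-\E[q(s_0)(Gf)_0]$, where $q(s)=s$ for $\theta_1$ and $q(s)=\cos s$ for $\theta_2$. Moving the filters across the expectation by stationarity gives
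\begin{equation}\label{eq:test}
\sum_{l=1}^j\E\Big[\big(k_l'*G^\dagger q(s)\big)_0\prod_{i\ne l}\chi_i(0)\Big]=0 .
\end{equation}
A common translation of the kernels leaves this unchanged, so it holds for all $k_i\in C_c^\infty(\R)$.

We use the following fact twice. A continuous function of polynomial growth on the hyperplane $\sum_i\omega_i=0$ vanishes if it integrates to zero against all products $\prod_i\hat k_i(\omega_i)$. Indeed, such products span a dense subspace of the Schwartz space.

\paragraph{Step 2: The input is Gaussian.}
Take $q(s)=s$, and let $\phi$ be the filter with symbol $i\omega|G(\omega)|^2$. Equation \eqref{eq:test} says that every joint moment of the variables $\chi_i+\epsilon\,\phi\chi_i$ has zero derivative at $\epsilon=0$. Cumulants are polynomials in moments, so the same holds for them. Therefore
\[
S_j(\omega)\sum_i\phi(\omega_i)=0\qquad\text{whenever }\sum_i\omega_i=0 .
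\]
For $j\ge3$ the sum is real analytic. It is not identically zero, because $\phi$ is odd, bounded and nonzero, and hence not additive. So $S_j=0$ for all $j\ge3$, and the input is Gaussian.

\paragraph{Step 3: The spectrum is flat.}
Take $q=\cos$ and $j=3$. For centered jointly Gaussian variables,
\[
\E[\chi_1\chi_2\cos s_t]=e^{-\operatorname{Var}(s_0)/2}\big(\E[\chi_1\chi_2]-\E[\chi_1s_t]\,\E[\chi_2s_t]\big),
\]
where the $\chi_i$ are evaluated at time $0$. The first term is constant in $t$, so $k_3'$ annihilates it. Write $S(\omega)=S_2(\omega,-\omega)$. Up to a nonzero constant,
\[
\E[\chi_is_t]=\int\hat k_i(\omega)\overline{G(\omega)}S(\omega)e^{-i\omega t}\dd\omega .
\]
Thus \eqref{eq:test} becomes
\[
\int_{\omega_1+\omega_2+\omega_3=0}\ \prod_i\hat k_i(\omega_i)\overline{G(\omega_i)}\ \sum_l\omega_l\prod_{i\ne l}S(\omega_i)=0 .
\]
Since $G$ has no zeros, on this hyperplane we have
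\begin{equation}\label{eq:three}
\omega_1S(\omega_2)S(\omega_3)+\omega_2S(\omega_1)S(\omega_3)+\omega_3S(\omega_1)S(\omega_2)=0 .
\end{equation}
The set $\{\omega\ne0:S(\omega)>0\}$ is open, symmetric and nonempty. By \eqref{eq:three}, it contains every nonzero sum of two of its elements. It therefore contains a punctured neighborhood of $0$, and then all of $\R\setminus\{0\}$.

Evaluating \eqref{eq:three} at $(\omega,\omega,-2\omega)$ now gives $S(2\omega)=S(\omega)$. By continuity at $0$, $S$ is constant. A centered Gaussian input with constant spectrum is white noise. \qed

\section{Proof of Theorem~\ref{thm:twin}: the twin rule}

\paragraph{Step 1: Passing to the whole line.}
Set $u$ and $e$ to zero outside $[0,T]$, and put $f=Oe$. By causality, this changes neither the gradient nor anything measured up to time $T$. We will prove an exact identity in which the local products are integrated over all of $\R$.

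The cascade is a stable finite-dimensional linear system. Each product pairs a signal linear in $e$ with a signal linear in $u$. After time $T$, these are bounded by constants times $\|e\|_\infty e^{-\gamma(t-T)}$ and $\|u\|_\infty e^{-\gamma(t-T)}$, for some $\gamma>0$. Stopping the integrals at $T$ therefore costs at most the right-hand side of \eqref{eq:twin}.

\paragraph{Step 2: The resolvent identity.}
On $L^2(\R)$ let $\partial=d/dt$ and $G=(A\partial+K)^{-1}$. Its adjoint is $G^\dagger=(-A^\top\partial+K)^{-1}$. Then $z=\sqrt2GBu$ and $v=Su$, where $S=I-2\partial B^\top GB$. Since $A+A^\top=2BB^\top$,
\begin{equation}\label{eq:resolvent}
G^\dagger=G+2\partial\,GBB^\top G^\dagger .
\end{equation}
This identity has two consequences:
\[
B^\top G=S\,B^\top G^\dagger,\qquad
SS^\dagger=I+2\partial B^\top\big(G^\dagger-G-2\partial GBB^\top G^\dagger\big)B=I .
\]
The symbol of $S$ is a square matrix, so also $S^\dagger S=I$.

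Define the local product $Q(a,b)=-\int_\R a^\top(\partial_\theta K)\,b\,\dd t$, and let $\xi=Gf$. Since $\partial_\theta z=-G(\partial_\theta K)z$, equation \eqref{eq:resolvent} gives
\begin{equation}\label{eq:split}
d_\theta C=Q(G^\dagger f,z)=Q(\xi,z)+Q(GB\mu,z),\qquad\mu:=2\partial B^\top G^\dagger f .
\end{equation}
The anticausal signal $\mu$ can be written as $h^\dagger\nu$, with $h$ a causal filter and $\nu$ a causally available signal, in two ways:
\[
\text{(i)}\ \ h=S,\quad\nu=2B^\top\dot\xi;\qquad\qquad
\text{(ii)}\ \ h=-2\partial O^\top GB,\quad\nu=e .
\]

\paragraph{Step 3: One port.}
If $m=1$, then $S$ is a scalar filter and commutes with all the others. The free state of the twin is $\sqrt2GBSu=Sz$. Its variation under the nudge is $\sqrt2GB(-\sqrt2B^\top\dot\xi)=-GB\nu$, with $\nu$ as in (i). Hence
\[
Q(GBS^\dagger\nu,z)=Q(GB\nu,Sz)=-\Delta^{(2)}.
\]
Since $Q(\xi,z)=\Delta^{(1)}$, equation \eqref{eq:split} is the claim.

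\paragraph{Step 4: Several ports.}
Let $b_a$ be the columns of $B$. Each entry $h_{ra}$ is a scalar filter, so \eqref{eq:split} becomes
\[
d_\theta C=Q(\xi,z)+\sum_{r,a}Q\big(Gb_a\nu_r,\ \sqrt2GB(h_{ra}u)\big).
\]
Every argument of $Q$ is the state of one copy, started at rest and driven by the indicated force. For each active input channel $u_i$, a copy driven by $b_au_i$ provides $h_{ra}u_i$ for all $r$. These auxiliary copies number $md_x$. The index $r$ takes $m$ values in case (i) and $d_y$ values in case (ii). Choosing the smaller gives $2+md_x+2m\min(m,d_y)$ copies. \qed

\section{Proof of Theorem~\ref{thm:lower}: lower bound}

Suppose the rule has $k$ copies. Fix $\omega\ne0$ and put
\[
G=(K-\omega^2I+i\omega\Gamma_0)^{-1},\qquad\tilde G=(K-\omega^2I-i\omega\Gamma_0)^{-1}.
\]
Both are rational functions of the complex symmetric matrix $K$, and $\tilde G=\overline G$ when $K$ is real.

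\paragraph{Step 1: A span condition.}
Choose the input and target so that $u$ and $e$ are sinusoids of frequency $\omega$, with arbitrary complex amplitudes $\hat u$ and $\hat e$. Copy $j$ has steady amplitude $\hat ua_j+\hat ew_j$. Here $w_j=Gr_j$, and $r_j$ is an affine function of $w_1,\dots,w_{j-1}$ that does not depend on $K$.

Compare the coefficients of $\overline{\hat e}\,\hat u$ in the time averages of the gradient and of the update. This shows that $\sym\big(Go\,(Gb)^\top\big)$ is a linear combination of the matrices $\sym(\overline{w_j}a_l^\top)$. Therefore $(\zeta^\top Go)(\zeta^\top Gb)=0$ on the subspace where $\zeta^\top\overline{w_j}=0$ for all $j$. One of the two factors vanishes on this whole subspace. Conjugating, we obtain
\begin{equation}\label{eq:span}
\tilde Gq\in\spn(w_1,\dots,w_k)\qquad\text{for some }q\in\{o,b\}.
\end{equation}

An open set of real symmetric matrices is Zariski dense among the complex symmetric ones. So \eqref{eq:span} holds over the field of rational functions of $K$, for one fixed $q$. Otherwise it would fail for both choices at a generic real point.

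Put $\lambda=\tilde Gq$, and let $l\le k$ be minimal with $\lambda\in\spn(w_1,\dots,w_l)$ over this field. Fix a generic $K_0$. At $K_0$ we have $\lambda\notin F:=\spn(w_1,\dots,w_{l-1})$. At every $K$ near $K_0$ we have $\lambda\in\spn(w_1,\dots,w_l)$.

\paragraph{Step 2: A perturbation that the cascade cannot see.}
Let $F^\perp$ be the annihilator of $F$ for the bilinear dot product. Choose $\mu\in F^\perp$ with $\mu^\top\lambda=1$. For any $\psi\in F^\perp$, the symmetric matrix
\[
N=\psi\mu^\top+\mu\psi^\top-(\psi^\top\lambda)\,\mu\mu^\top
\]
satisfies $NF=0$ and $N\lambda=\psi$. By induction on the copies, $w_1,\dots,w_{l-1}$ and $r_1,\dots,r_l$ are constant along $K_0+tN$. For small $t$, applying $G^{-1}$ to the span condition gives
\[
q+2i\omega\Gamma_0\lambda(t)\in\spn(r_1,\dots,r_l).
\]
Differentiating at $t=0$ shows that $\Gamma_0\tilde G\psi$ lies in this span for every $\psi\in F^\perp$. The space $\Gamma_0\tilde GF^\perp$ has dimension at least $m-(l-1)$. Hence $m-(l-1)\le l$, and so $k\ge(m+1)/2$. \qed

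\section{Proof of Proposition~\ref{prop:universal}: universality}

We realize Wiener's Laguerre filters with a single damper. For $j=1,\dots,d$, put
\[
\omega_j=\tan\frac{(2j-1)\pi}{4d},\qquad b_j=\sqrt{\frac{1+\omega_j^2}{d}},
\]
and consider $\ddot s_j+\omega_j^2s_j+b_j\,(b\cdot\dot s)=\sqrt2\,b_ju$. In the Laplace variable $\lambda$,
\[
Z(\lambda):=\sum_j\frac{b_j^2\lambda}{\lambda^2+\omega_j^2}
=\frac{(1+\lambda)^{2d}-(1-\lambda)^{2d}}{(1+\lambda)^{2d}+(1-\lambda)^{2d}} .
\]
Indeed, both sides vanish at infinity, and their only poles are simple ones at $\pm i\omega_j$ with residue $(1+\omega_j^2)/(2d)$. It follows that $(1+Z)\prod_j(\lambda^2+\omega_j^2)=(1+\lambda)^{2d}$. This is the characteristic polynomial of the network, which is therefore stable.

The transfer function from $u$ to $s_j$ is
\[
\frac{\sqrt2\,b_j\prod_{i\ne j}(\lambda^2+\omega_i^2)}{(1+\lambda)^{2d}} .
\]
These numerators span the even polynomials of degree below $2d$. The velocities supply the odd ones. Linear combinations of the state thus realize every kernel $t^je^{-t}$ with $j<2d$.

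As $d\to\infty$, these kernels span a dense subspace of $L^1(0,\infty)$. To see this, note that a bounded function orthogonal to all of them has a Laplace transform whose Taylor series at $1$ is zero. We may therefore approximate in $L^1$ each of the finitely many kernels in a Boyd--Chua approximant. The inputs are uniformly bounded, and polynomials are uniformly continuous on bounded sets. Hence the outputs converge uniformly on $\mathcal U$. \qed

\end{document}
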